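# The cost of keeping cuts valid when refining multistage stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decomposition method can keep its cuts when the scenario tree is refined, provided that the approximate value functions never decrease. We determine how many branches this requirement can cost. We consider bounded convex programs whose linking constraints depend affinely on $m$ bounded random parameters per period, independent from period to period. Given conditional-mean trees with at most $K$ branches per node, for $K=1,2,\ldots$, we construct one sequence of refinements that matches each of their lower bounds with $O(K^{\beta_m})$ branches per node. The exponent $\beta_m$ takes the values $1,\ 2,\ 3,\ 3.61\ldots,\ 3.83\ldots$ for $m=1,\ldots,5$ and increases to $4$. We then show, for every $m$, that no smaller exponent holds uniformly in the horizon. The examples are linear programs with uniformly distributed data. They also apply to history-dependent trees that are not nested, even when the error may be larger by any fixed factor.

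**Keywords:** Decomposition, Jensen bounds, online bidding, scenario trees, stochastic programming.

## 1 Introduction

A stochastic program with continuous data is usually solved through a sequence of finite approximations. Birge and Rosa [2] combine such a sequence with nested decomposition. They observe that all cuts survive from approximation $k$ to approximation $k+1$ if the value functions satisfy $z_t^k\le z_t^{k+1}$. They obtain this inequality by taking conditional means over regions that are only ever subdivided.

An early choice of regions may, however, be a poor foundation for later ones. Our question is how large the approximations must be if they are to preserve cuts and also keep up with the best approximations of every size. We show that the worst-case answer is governed by the number $m$ of random parameters per period, through the exponent

$$
\beta_m=\min_{b\ge1}\ \sum_{s=-1}^{m-2}b^{-s}. \tag{1}
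$$

In section 2, we describe the programs, which are bounded and convex with serially independent data, and their lower bounding trees. In section 3, we give a refinement procedure that preserves all cuts and uses $O(K^{\beta_m})$ branches per node to match a given tree with $K$ branches per node, for all $K$ simultaneously. The constant depends only on $m$.

In section 4, we show that this exponent cannot be reduced when long horizons are allowed. Preserving cuts can thus essentially square the number of branches with two random parameters, and cube it with three. The example assumes only that the first-period value function never decreases. Subdividing regions as in [2], with the regions suitably chosen, therefore has the best possible exponent among all schemes of this kind.

## 2 Lower bounding trees for stochastic nonlinear programming

Conditional-mean bounds on successively finer partitions were studied by Huang, Ziemba and Ben-Tal [6] and Birge and Wets [3]. Maggioni and Spinelli [8] survey later developments. Song and Luedtke [11] allow regions to be merged in order to keep two-stage partitions small, and Siddig and Song [10] use adaptive partitions in multistage decomposition. We know of no earlier determination of the worst-case cost of preserving cuts.

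The closest quantitative results concern clustering. Arutyunova and Röglin [1] find the exact loss in radius and diameter caused by requiring clusterings to be nested. Chrobak, Kenyon, Noga and Young [4] show that nested sets of $4K$ facilities can match the best $K$ facilities for all $K$, and that the factor $4$ is optimal. They use *online bidding*, in which one pays for all bids made until an unknown target is reached. We borrow this reduction, and their idea of an instance with layers, one of which every good solution must contain.

Applied to logarithms of partition sizes, their doubling strategy gives $O(K^4)$ regions. We show that in dimension $m$ one pays for only the $m$ largest bids, and that monotonicity of a single value function can force this payment.

We consider the program

$$
\begin{aligned}
\text{minimize}\quad & f_1(x_1)+E[f_2(x_2)+\cdots+f_T(x_T)]\\
\text{subject to}\quad & B_{t-1}x_{t-1}+A_tx_t\le C_t(\xi_t)x_{t-1}, && t=2,\ldots,T,\\
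& x_t\in X_t, && t=1,\ldots,T,
\end{aligned}\tag{2}
$$

where $x_t$ may depend on $\xi_2,\ldots,\xi_t$. We assume the following throughout:

- Each $X_t$ is compact and convex, and each $f_t$ is continuous and convex.
- Each $C_t$ is an affine function.
- The vectors $\xi_t\in R^m$ are bounded and mutually independent.
- The optimal value $Z^*$ is finite.

This is the model of [2], with the constraints within a period collected in $X_t$. A coordinate fixed at $1$ provides random right-hand sides.

A *branching* of $\xi_t$ is a finite list of probabilities $p_k>0$ and values $\bar\xi_k$ of the form

$$
p_k=E[\psi_k(\xi_t)],\qquad p_k\bar\xi_k=E[\xi_t\psi_k(\xi_t)],\qquad \psi_k\ge0,\quad \sum_k\psi_k=1. \tag{3}
$$

In other words, a label $k$ is drawn with probability $\psi_k(\xi_t)$, and $\bar\xi_k$ is the mean of $\xi_t$ given that label. Indicator functions $\psi_k$ give the conditional means over a partition. We identify a partition with its branching and ignore regions of probability zero.

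A *lower bounding tree* $P$ is a scenario tree in which the children of each period $t-1$ node form a branching of $\xi_t$. Different nodes may use different branchings. The *width* $|P|$ is the largest number of children of a node. A *partition tree*, the case treated in [2], uses one partition for all nodes of a period.

Set $z_v=0$ at the leaves. For a period $t-1$ node $v$ with children $k$, let

$$
\begin{aligned}
z_v(x)&=\sum_kp_kZ_k(x,\bar\xi_k),\\
Z_k(x,\xi)&=\min\{f_t(x_t)+z_k(x_t):\ x_t\in X_t,\ B_{t-1}x+A_tx_t\le C_t(\xi)x\},
\end{aligned}
$$

with value $+\infty$ in case of infeasibility. A *cut* at $v$ is an affine minorant of $z_v$, or a linear inequality valid on its effective domain. We write $z^P$ for the function at the root, and define the bound and its error by

$$
Z(P)=\min_{x\in X_1}\{f_1(x)+z^P(x)\},\qquad e(P)=Z^*-Z(P).
$$

A tree $P'$ *refines* $P$ if there is a map $\pi$ from the nodes of $P'$ to those of $P$ that takes root to root and children of $v$ to children of $\pi(v)$, and has the following property. For each node $v$ of $P'$ and each child $k$ of $\pi(v)$, the children $k'$ of $v$ with $\pi(k')=k$ satisfy

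$$
\sum_{k'}p_{k'}=p_k,\qquad \sum_{k'}p_{k'}\bar\xi_{k'}=p_k\bar\xi_k. \tag{4}
$$

Refinement is transitive. Subdividing the regions of a partition tree is a special case.

We need three basic facts. The first is the Jensen argument of [2] in the present notation.

**Lemma 1**

Every lower bounding tree has $Z(P)\le Z^*$. If $P'$ refines $P$, then $z_v\ge z_{\pi(v)}$ for every node $v$ of $P'$. In particular, $Z(P')\ge Z(P)$, and every cut at $\pi(v)$ is valid at $v$.

*Proof*

By backward induction, each $Z_k$ is bounded below, lower semicontinuous, and convex in each argument separately. If the asserted inequality holds at the children of $v$, then (4) gives

$$
z_v(x)\ge\sum_{k'}p_{k'}Z_{\pi(k')}(x,\bar\xi_{k'})\ge\sum_kp_kZ_k(x,\bar\xi_k)=z_{\pi(v)}(x).
$$

The same induction, with (3) and Jensen's inequality in place of (4), bounds each $z_v$ by the corresponding value function of (2). □

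We say that a branching $(q_l,\zeta_l)$ *dominates* $(p_k,\bar\xi_k)$ if there are $a_{lk}\ge0$ with

$$
\sum_ka_{lk}=q_l,\qquad \sum_la_{lk}=p_k,\qquad \sum_la_{lk}\zeta_l=p_k\bar\xi_k. \tag{5}
$$

Composing such couplings shows that domination is transitive. A partition dominates every coarser partition.

A *convex partition* is a finite family of disjoint convex sets of total probability one. The next lemma is essentially proposition 3 of Kleiner, Moldovanu, Strack and Whitmeyer [7]. We include a proof.

**Lemma 2**

If $\xi_t$ has a density, then every branching of $\xi_t$ with $K$ members is dominated by a convex partition with $K$ regions.

*Proof*

Let $\mu$ be the law of $\xi_t$. Consider the systems $(\psi_1,\ldots,\psi_K)$ in (3) that have the given probabilities $p_k$ and dominate the given branching. They form a nonempty weak\* compact subset of $L^\infty(\mu)^K$, on which their values $\zeta_k$ are continuous. Choose a system that maximizes $\sum_kp_k|\zeta_k|^2$.

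Let $U_k$ be the interior of the convex hull of the support of $\psi_k\mu$. Boundaries of convex sets are Lebesgue null, so $\psi_k=0$ almost surely outside $U_k$. It suffices to show that the $U_k$ are disjoint, since $\psi_k$ is then almost surely the indicator of $U_k$.

Suppose that $U_k\cap U_l\ne\emptyset$ with $k\ne l$. Let $d=\zeta_k-\zeta_l$, or let $d$ be any nonzero vector if $\zeta_k=\zeta_l$. Choose points $w$ and $w+\lambda d$ in $U_k\cap U_l$, with $\lambda>0$.

The means of the probability measures with bounded density relative to $\psi_k\mu$ form a convex set. Its closure contains the support of $\psi_k\mu$, so the set itself contains $U_k$. Hence one such measure $\sigma_k$ has mean $w$. Likewise, a probability measure $\sigma_l$ with bounded density relative to $\psi_l\mu$ has mean $w+\lambda d$.

For small $\varepsilon>0$, transfer $\varepsilon\sigma_k$ from label $k$ to label $l$, and $\varepsilon\sigma_l$ from $l$ to $k$. The probabilities do not change, and the two values become

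$$
\zeta_k+\varepsilon\lambda d/p_k,\qquad \zeta_l-\varepsilon\lambda d/p_l.
$$

The old values lie between the new ones and have the same weighted mean, so the new branching dominates the old. The sum $\sum_kp_k|\zeta_k|^2$ has strictly increased, which is a contradiction. □

The *overlay* of several partitions consists of the nonempty intersections of one region from each. We count them with the lexicographic argument familiar from the fractional Helly theorem [9, section 8.1].

**Lemma 3**

Let $\mathcal U_0,\ldots,\mathcal U_i$ be convex partitions in $R^m$, with $i+1\ge m$. The number of regions of their overlay is at most

$$
\sum_{I\subseteq\{0,\ldots,i\},\ |I|=m}\ \prod_{s\in I}|\mathcal U_s|.
$$

*Proof*

Choose a point in each region of the overlay, and replace every $U\in\mathcal U_s$ by the convex hull of the chosen points that it contains. The sets are now compact, and the same tuples $(U_0,\ldots,U_i)$ intersect.

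For such a tuple, let $w$ be the lexicographically least common point. Let $H$ be the convex set of all points lexicographically smaller than $w$. The sets $H,U_0,\ldots,U_i$ have no common point. By Helly's theorem, some $m+1$ of them have no common point, and $H$ must be one of these.

Thus $w$ is the least common point of $m$ members of the tuple. These members determine $w$. In turn, $w$ determines the tuple, because the regions of each partition are disjoint. □

## 3 Refinement procedure

Table 1 lists values of (1), together with the minimizing $b$.

Table 1. The exponent $\beta_m$ (rounded).

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|---|
| $b$ | 1 | 1 | 1 | 1.521 | 1.761 | 1.877 | 1.990 |
| $\beta_m$ | 1 | 2 | 3 | 3.611 | 3.834 | 3.925 | 3.996 |

Taking $b=2$ shows that $\beta_m<4$. For $m\ge6$, the sum in (1) exceeds $4$ when $b\le5/4$. For larger $b$ it equals $(1-b^{-m})b^2/(b-1)$, which is at least $4(1-(4/5)^m)$. Hence $\beta_m\to4$.

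The procedure receives lower bounding trees $Q^1,Q^2,\ldots$ with $|Q^K|\le K$, such as optimal trees of each width. It selects a sparse subsequence of them and combines its members one at a time. We state it for data with densities.

**Cut-preserving refinement procedure**

Let $b$ attain the minimum in (1). Set $N_i=1$ for $i\le0$, and $N_{i+1}=(2m+2)N_i^b$ for $i\ge0$.

**Step 1** For each $i\ge0$, let $\hat Q^i$ have the largest bound among the trees $Q^K$ with $K\le N_i$. Using lemma 2, attach to each of its non-leaf nodes a convex partition that has at most $N_i$ regions and dominates the branching there. Set $R^0=\hat Q^0$ and $i=1$.

**Step 2** Build $R^i$ from the root down. Each node is labelled by a pair $(v,v')$ of nodes of $R^{i-1}$ and $\hat Q^i$, starting with the two roots. At a non-leaf node labelled $(v,v')$, proceed as follows.

(a) Attach the overlay $\mathcal O$ of the partitions attached to $v$ and $v'$. Let $(q_l,\zeta_l)$ be its branching.

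(b) Find basic feasible solutions $(a_{lk})$ and $(a'_{lk'})$ of (5) for the branchings at $v$ and $v'$, respectively.

(c) For each $l$, use the northwest corner rule to find $q_{lkk'}\ge0$ with $\sum_{k'}q_{lkk'}=a_{lk}$ and $\sum_kq_{lkk'}=a'_{lk'}$.

(d) For each $q_{lkk'}>0$, create a child with probability $q_{lkk'}$, value $\zeta_l$ and label $(k,k')$.

**Step 3** Let each node labelled $(v,v')$ inherit the cuts of $v$. Increase $i$ by one and return to step 2.

Steps 2(b) and 2(c) are needed because different children may carry different subtrees. A new child must record which subtrees it continues, and basic solutions allow this with few additional branches.

**Lemma 4**

Suppose that each $\xi_t$ has a density. For $i\ge1$, the procedure produces a lower bounding tree $R^i$ that refines both $R^{i-1}$ and $\hat Q^i$. For all $i\ge0$,

$$
|R^i|\le2(2^m+m+1)\Pi_i,\qquad\text{where }\Pi_i=N_iN_{i-1}\cdots N_{i-m+1}.
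$$

*Proof*

Assume inductively that the partition attached to each non-leaf node of $R^{i-1}$ dominates the branching there. Then $\mathcal O$ dominates the branchings at both $v$ and $v'$, so step 2(b) is feasible.

The new children satisfy (3), with $\psi_{lkk'}$ equal to $q_{lkk'}/q_l$ times the indicator of region $l$. They only split the probabilities $q_l$, so $\mathcal O$ dominates them and the induction continues. By (5), both components of the labels satisfy (4). This proves the two refinement claims.

The partition $\mathcal O$ is an overlay of convex partitions with at most $N_0,\ldots,N_i$ regions. If $i+1\ge m$, lemma 3 gives

$$
|\mathcal O|\le\prod_{s=0}^{m-1}(N_0+\cdots+N_{i-s})\le2^m\Pi_i.
$$

Otherwise $|\mathcal O|\le N_0\cdots N_i=\Pi_i$.

Counting the equations in (5), we see that $a$ has at most $|\mathcal O|+(m+1)|R^{i-1}|$ positive entries, and $a'$ has at most $|\mathcal O|+(m+1)N_i$. For each $l$, step 2(c) produces fewer positive entries than row $l$ of $a$ and row $l$ of $a'$ have together. Therefore

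$$
|R^i|\le2^m\Pi_i+(m+1)(|R^{i-1}|+N_i).
$$

We have $|R^0|=1$, $N_i\le\Pi_i$ and $\Pi_i/\Pi_{i-1}=N_i/N_{i-m}\ge2m+2$. The bound follows by induction. □

**Theorem 1**

For a program (2), let $Q^1,Q^2,\ldots$ be lower bounding trees with $|Q^K|\le K$. There are lower bounding trees $P^1,P^2,\ldots$, each refining its predecessor, such that for every $K$,

$$
Z(P^K)\ge Z(Q^K),\qquad |P^K|\le4(m+1)(2^m+m+1)\,K^{\beta_m}.
$$

If each $\xi_t$ has a density and the $Q^K$ are partition trees, then the $P^K$ can be taken to be partition trees with nested convex partitions.

*Proof*

Suppose first that densities exist. Let $P^K=R^i$, where $i\ge0$ is least with $N_i\ge K$. Lemmas 1 and 4 give $Z(P^K)\ge Z(\hat Q^i)\ge Z(Q^K)$. For $K=1$ the width is $1$. For $K\ge2$ we have $N_{i-1}<K$, and hence

$$
N_i\le(2m+2)K^b,\qquad N_{i-1-s}\le K^{b^{-s}}\quad(s\ge0).
$$

Thus $\Pi_i\le(2m+2)K^{\beta_m}$, and lemma 4 bounds the width.

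If the $Q^K$ are partition trees, attach the same partition to all nodes of a period in step 1. All nodes of $R^i$ in a period then have the same overlay. By backward induction, $R^i$ has the same value functions as the partition tree formed by these overlays. We use that tree in place of $R^i$.

Now drop the density assumption, keeping the trees $\hat Q^i$ fixed. Let $\xi_t^\varepsilon=\xi_t+\varepsilon\omega_t$, where $\omega_t$ is independent and uniform on the unit ball. A branching of $\xi_t$ is also a branching of $\xi_t^\varepsilon$, with the same random label. Once the $\hat Q^i$ are selected, the procedure uses only these trees and the distributions. It therefore yields trees $R^i(\varepsilon)$ for the data $\xi_t^\varepsilon$, with the properties in lemma 4.

For each $i$, only finitely many tree shapes and refinement maps are possible. Choose a diagonal sequence $\varepsilon\to0$ along which, for every $i$, these are eventually constant and all probabilities and values converge. Delete the nodes whose conditional probabilities tend to zero, together with their descendants. The identities (4) pass to the limit, and they show that surviving nodes map to surviving nodes.

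It remains to check (3) for the limit trees. A random label for $\xi_t^\varepsilon$ is also one for $\xi_t$, with conditional means that differ by at most $\varepsilon$. For a fixed number of labels, the vectors $(E[\psi_k(\xi_t)],E[\xi_t\psi_k(\xi_t)])_k$ form a compact set, by weak\* compactness. Every limit branching is therefore a branching of $\xi_t$. The limit trees satisfy the conclusions of lemma 4, and the first paragraph applies to them. □

## 4 A worst-case example

We now construct programs on which the exponent $\beta_m$ is needed. There are $L$ directions in $R^m$, any $m$ of which are linearly independent. Resolving direction $j$ takes $M^j$ parallel slabs, and reaching the $i$th level of accuracy requires resolving some direction $j\ge i$. Monotonicity prevents a direction from being given up. Resolving up to $m$ directions at once multiplies their costs.

Lemma 5 describes the resulting bidding problem. It is a finite instance of the principle that geometric sequences are optimal in such problems (see Gal [5]). Lemma 6 shows that the costs multiply, and lemma 7 shows that any monotone sequence of accurate trees must make such bids.

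**Lemma 5**

Let $\gamma<\beta_m$. For all sufficiently large $L$, the following holds. If $j_1,\ldots,j_L$ are integers with $i\le j_i\le L$, then there are an index $i$ and a set $S\subseteq\{j_1,\ldots,j_i\}$ with

$$
|S|\le m,\qquad \sum_{j\in S}j>\gamma i.
$$

*Proof*

Suppose that the conclusion fails for arbitrarily large $L$. Then $\gamma\ge j_1\ge1$. Put $\ell_0=0$, and $\ell_{k+1}=j_{\ell_k+1}$ as long as $\ell_k<L$. This gives $\ell_1<\cdots<\ell_r=L$ with $\ell_k\ge k$.

The numbers $\ell_1,\ldots,\ell_{k+1}$ occur among $j_1,\ldots,j_{\ell_k+1}$. Hence $\ell_{k+1}\le\gamma(\ell_k+1)$, so that $r\to\infty$ as $L\to\infty$. For the same reason,

$$
\sum_{s=-1}^{m-2}\frac{\ell_{k-s}}{\ell_k}\le\gamma\Big(1+\frac1k\Big),\qquad m\le k<r. \tag{6}
$$

For $1\le k<r$, the number $d_k=\ln(\ell_{k+1}/\ell_k)$ lies in $[0,\ln(2\gamma)]$. Let $\langle\cdot\rangle$ denote the average over $k=m,\ldots,r-1$, and define $b\ge1$ by $\ln b=\langle d_k\rangle$. Shifting the index down by less than $m$ changes this average by at most $m\ln(2\gamma)/(r-m)$. For $-1\le s\le m-2$, it follows that

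$$
\langle\ln(\ell_{k-s}/\ell_k)\rangle\ge-s\ln b-\varepsilon_r,\qquad \varepsilon_r=\frac{m^2\ln(2\gamma)}{r-m}.
$$

Averaging (6) and using the arithmetic-geometric mean inequality gives

$$
\exp(-\varepsilon_r)\,\beta_m\le\gamma(1+\langle1/k\rangle).
$$

As $r\to\infty$, this yields $\beta_m\le\gamma$, a contradiction. □

### 4.1 *The program*

Fix $\gamma<\beta_m$ and $\alpha\ge1$, and take $L\ge m$ as in lemma 5. For an integer $M\ge2$ to be chosen later, set

$$
\theta=\frac{(2L)^{-L}}{40\alpha},\qquad \eta=\theta^L,\qquad \tau=2^{-L-1}\eta,
$$

$$
K_j=M^j,\qquad \Lambda=K_L^2,\qquad n=\lceil(L\Lambda/\eta)^2\rceil,\qquad T=n+1.
$$

The vectors $\xi_2,\ldots,\xi_T$ are uniform on $[0,1]^m$. For $j=1,\ldots,L$, define

$$
s_j(\xi)=\frac{(1,j,\ldots,j^{m-1})\cdot\xi}{1+j+\cdots+j^{m-1}},\qquad
\phi_j(\xi)=\max_\sigma\,\{2\sigma s_j(\xi)-\sigma^2\},
$$

where $\sigma$ ranges over the midpoints of the $K_j$ equal subintervals of $[0,1]$. On the cube we have $0\le s_j\le1$ and

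$$
s_j^2-\tfrac14K_j^{-2}\le\phi_j\le s_j^2. \tag{7}
$$

In particular, $|\phi_j|\le1$. Put $h_j=\phi_j-E[\phi_j(\xi_t)]$. This convex function is affine on each of $K_j$ slabs. Let $Q_j$ be the partition tree that uses these slabs in every period.

The decision in each period consists of a coordinate fixed at $1$, variables $y_1,\ldots,y_L$, and variables $u_S,w_S$ for the nonempty sets $S\subseteq\{1,\ldots,L\}$. The box $X_t$ requires $|y_j|,|w_S|\le4L\Lambda(t-1)$. It also requires $\tau\le u_S\le1+\tau$ if $t=1$, and $0\le u_S\le2$ if $t\ge2$. With primes marking the previous period, the linking constraints are

$$
u_S=u_S',\qquad
y_j\ge y_j'+\frac\Lambda n\,h_j(\xi_t),\qquad
w_S\ge w_S'+u_S'\,\frac\Lambda n\sum_{j\in S}h_j(\xi_t). \tag{8}
$$

Writing one inequality for each affine piece puts (8) in the form (2). The only cost is

$$
f_T=\max_{0\le j\le L}(y_j-\theta^j)+\sum_S(u_S+w_S)_+,\qquad y_0=0.
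$$

This cost is polyhedral, so the model is equivalent to a stochastic linear program.

Equality in (8) is always feasible, so recourse is relatively complete. Equality is also optimal, because $f_T$ is nondecreasing in $y$ and $w$.

Let $\bar\xi_2,\ldots,\bar\xi_T$ be the values along a random path of a lower bounding tree $P$. Write

$$
Y_0=0,\qquad Y_j=\frac\Lambda n\sum_{t=2}^Th_j(\bar\xi_t),\qquad Y_S=\sum_{j\in S}Y_j.
$$

With initial values $y=w=0$ and $0\le u_S\le2$, the root value function is

$$
z^P(u)=E\max_{0\le j\le L}(Y_j-\theta^j)+\sum_Su_S\,r_S(P),\qquad r_S(P)=E(1+Y_S)_+. \tag{9}
$$

The first-period optimum is attained when every $u_S=\tau$. The same formulas hold for the original program, with $\xi_t$ in place of $\bar\xi_t$.

### 4.2 *Width of the trees*

At a node with branching $(p_k,\bar\xi_k)$, define the *deficit* in direction $j$ by

$$
\delta_j=-\sum_kp_kh_j(\bar\xi_k).
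$$

It is nonnegative by Jensen's inequality.

**Lemma 6**

There is a $\kappa>0$, depending only on $m$ and $L$, with the following property. If $|S|\le m$ and a node has $\delta_j\le2K_j^{-2}$ for all $j\in S$, then the node has at least $\kappa\prod_{j\in S}K_j$ children.

*Proof*

Draw $\xi$ uniformly from the cube, draw a child $k$ with probability $\psi_k(\xi)$, and let $\bar\xi=\bar\xi_k$. Since $\bar\xi=E[\xi\mid k]$, inequality (7) gives, for $j\in S$,

$$
E\big(s_j(\xi)-s_j(\bar\xi)\big)^2=Es_j(\xi)^2-Es_j(\bar\xi)^2\le\delta_j+\tfrac14K_j^{-2}\le\tfrac94K_j^{-2}.
$$

By Chebyshev's inequality and a union bound, the sets

$$
V_k=\{\xi\in[0,1]^m:\ |s_j(\xi)-s_j(\bar\xi_k)|\le3m/K_j\ \text{ for all }j\in S\}
$$

together cover at least half of the cube.

Extend $S$ to an $m$-element subset $I$ of $\{1,\ldots,L\}$. The map $\xi\mapsto(s_j(\xi))_{j\in I}$ is given by a Vandermonde matrix with rescaled rows. Its absolute determinant is thus at least some $\Delta>0$ that depends only on $m$ and $L$. It takes $V_k$ into a box of volume $\prod_{j\in S}(6m/K_j)$. The claim follows with $\kappa=\Delta/(2(6m)^m)$. □

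For a random path of $P$, let $D_j$ be $\Lambda/n$ times the sum of the deficits $\delta_j$ at its $n$ non-leaf nodes. Put $D_0=0$ and $D_S=\sum_{j\in S}D_j$, and define

$$
G(P)=E\min_{0\le j\le L}(D_j+\theta^j),\qquad \rho_S(P)=E(1-D_S)_+.
$$

The number $\rho_S$ measures how often a single path resolves all the directions in $S$. Note that $\rho_\emptyset=1$.

**Lemma 7**

Suppose that lower bounding trees $P_1,\ldots,P_L$ satisfy

$$
z^{P_1}\le\cdots\le z^{P_L}\ \text{ on }X_1,\qquad e(P_i)\le\alpha\,e(Q_i)\quad(i=1,\ldots,L). \tag{10}
$$

Then there are integers $j_i$ with $i\le j_i\le L$ such that the sets $S_i=\{j_1,\ldots,j_i\}$ satisfy $\rho_{S_i}(P_i)\ge(2L)^{-i}$.

*Proof*

We first compare $G$ and $\rho_S$ with the terms of (9). In any lower bounding tree, $Y_j+D_j$ is a sum of $n$ martingale differences, each of variance at most $(\Lambda/n)^2$. Hence

$$
\sum_{j=1}^LE|Y_j+D_j|\le L\Lambda/\sqrt n\le\eta.
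$$

The first term of (9) therefore differs from $-G(P)$ by at most $\eta$, and

$$
|r_S(P)-\rho_S(P)|\le\eta. \tag{11}
$$

In particular, $0\le r_S\le2$ and $\tau\sum_Sr_S\le\eta$. This gives $|Z(P)+G(P)|\le2\eta$.

The same calculation applies to the original program, where all deficits vanish and $G=\theta^L=\eta$. Thus $|Z^*|\le3\eta$, and

$$
|e(P)-G(P)|\le5\eta.
$$

In $Q_i$ we have $D_i=0$, so $G(Q_i)\le\theta^i$ and $e(Q_i)\le6\theta^i$. By (10),

$$
e(P_i)\le6\alpha\theta^i,\qquad G(P_i)\le11\alpha\theta^i. \tag{12}
$$

Next we show that $\rho_S$ can decrease only slightly from one tree to the next. For nonempty $S$, take the first-period decision with $u_S=1+\tau$ and all other components of $u$ equal to $\tau$. There, (9) equals $Z(P)+r_S(P)$. For $i\ge2$, monotonicity and $Z(P_i)\le Z^*$ give

$$
r_S(P_i)\ge r_S(P_{i-1})-e(P_{i-1}).
$$

With (11) and (12), we obtain

$$
\rho_S(P_i)\ge\rho_S(P_{i-1})-8\alpha\theta. \tag{13}
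$$

We now show that nearly every path of $P_i$ resolves a direction $j\ge i$. Let $W=\min_{j\ge i}D_j$ in this tree. Then

$$
\min_{0\le j\le L}(D_j+\theta^j)\ge\min(W,\theta^{i-1})\ge\theta^{i-1}\min(W,1),
$$

so (12) gives $E\min(W,1)\le11\alpha\theta$. On each path, an index $j\ge i$ attaining $W$ has $D_{S\cup\{j\}}\le D_S+W$. Hence

$$
(1-D_{S\cup\{j\}})_+\ge(1-D_S)_+-\min(W,1).
$$

For every $S$, including the empty set, it follows that

$$
\sum_{j=i}^L\rho_{S\cup\{j\}}(P_i)\ge\rho_S(P_i)-11\alpha\theta. \tag{14}
$$

Finally, we choose the $j_i$ inductively, starting from $S_0=\emptyset$. Apply (14) to $S=S_{i-1}$, using $\rho_\emptyset=1$ if $i=1$ and (13) if $i\ge2$. The sum in (14) is at least

$$
(2L)^{-(i-1)}-19\alpha\theta\ge\tfrac12(2L)^{-(i-1)}.
$$

One of its at most $L$ terms is at least $(2L)^{-i}$. Its index is $j_i$. □

**Theorem 2**

Let $m\ge1$, $\gamma<\beta_m$, and $c,\alpha\ge1$. There is a linear program of the form (2), with relatively complete recourse and data uniform on $[0,1]^m$, together with partition trees $Q_1,\ldots,Q_L$ of widths $K_1<\cdots<K_L$, such that the following holds. Any lower bounding trees $P_1,\ldots,P_L$ that satisfy (10) have

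$$
|P_i|>cK_i^\gamma\qquad\text{for some }i.
$$

Both $L$ and the number of variables per period depend only on $m$ and $\gamma$. The horizon is $O(K_L^4)$, with a constant depending on $m$, $\gamma$ and $\alpha$.

*Proof*

Use the program of section 4.1. Since $\kappa$ does not depend on $M$, we can choose $M$ so large that

$$
\kappa M^{\lfloor\gamma i\rfloor+1}>cM^{\gamma i},\qquad i=1,\ldots,L.
$$

Take $j_1,\ldots,j_L$ from lemma 7, and then take $i$ and $S\subseteq S_i$ from lemma 5.

Since $\rho_{S_i}(P_i)\ge(2L)^{-L}$, a random path of $P_i$ has $D_S<1$ with probability at least $(2L)^{-L}$. On such a path, at least half of the non-leaf nodes satisfy $\sum_{j\in S}\delta_j\le2/\Lambda$. As $\Lambda\ge K_j^2$, lemma 6 applies to each of these nodes. Its number of children is at least

$$
\kappa\prod_{j\in S}K_j\ge\kappa M^{\lfloor\gamma i\rfloor+1}>cK_i^\gamma.
$$

The size claims follow from the definition of the program. □

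The proof shows that wide nodes occur with a frequency bounded below independently of $M$. After increasing $M$, the theorem therefore also holds for the expected average number of children along a path.

The monotonicity in (10) amounts to keeping a single cut per tree. The function (9) is affine for $0\le u_S\le2$, and the feasible first-period vectors $u$ lie in the interior of this box. Any optimality cut that is exact at the solution for $P_i$ thus coincides with $z^{P_i}$ on $X_1$. If that one cut is valid for $P_{i+1}$, then $z^{P_i}\le z^{P_{i+1}}$ on $X_1$.

## 5 Conclusion

For programs (2) with $m$ random parameters per period and unrestricted horizon, the worst-case cost of preserving cuts has exponent exactly $\beta_m$. For data with densities, nested convex partitions attain this exponent against all partition trees. Using history-dependent branchings, merging regions, or accepting a fixed multiple of the error does not lower it.

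These results have two limits. The procedure takes the comparison trees as input and does not search for optimal ones. The examples use horizons that grow with the width, and we have not determined the exponent for a fixed horizon.

The cost comes from requiring old cuts to be valid for the next finite approximation. By the proof of lemma 1, a cut from any lower bounding tree remains valid for the original program. A method that needs only bounds on the original value can therefore keep its cuts while changing trees freely. Theorem 2 shows that such a method can use polynomially narrower trees than any method whose approximate value functions never decrease.
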